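# On the Limits of Term-Weighted LSI for Linear Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sandler (KDD 2005) proposed projecting documents with a pseudoinverse found by linear programming, in place of the least squares projection of Latent Semantic Indexing (LSI). We determine, up to logarithmic factors, how much document length this can save when LSI may reweight the terms arbitrarily and is followed by a linear classifier. Both methods are given the true topics.

For the guarantee stated in that paper, linear programming is not needed. A suitable term weighting matches it, with a document length independent of the number of topics. Nevertheless, for every large power of two $k$, we construct $k$ Zipf-like topics over $O(k^8)$ words that separate the two methods. Linear programming classifies documents of $O(\log^9 k)$ words with high probability. Under *every* term weighting, every linear classifier on the LSI features has accuracy at most $1/2+o(1)$, even on documents of $k$ words.

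More generally, let $\lambda$ be the value of the linear program, and pool the features of $r\le k$ weightings. For accuracy $3/4$ on single-topic documents, $O(\lambda^2(k/r)\log 2r)$ words always suffice, and $\Omega(\lambda^2k/(r\log^6k))$ words are necessary on our models.

## 1. INTRODUCTION

Documents are often projected to a small topical space before they are classified. Does it matter which norm defines the projection? Sandler [12] argued that it does. Building on [8], he projects with the left inverse of the topic matrix whose largest entry is smallest. That entry is at most $1/\Gamma$, where $\Gamma$ is the $L_1$ independence coefficient of the topics. In his experiments the method beats LSI, even when LSI is followed by a trained support vector machine. He attributes this to Zipf's law: a few frequent words dominate the $L_2$ norm.

This explanation is open to an objection, because LSI is normally run after the terms have been reweighted. In graphs, skewed degrees distort the spectrum [9], but normalization can repair the damage [3]. In topic models, Ke and Wang [6] estimate mixture coefficients by least squares with frequency weights. Arora, Ge, Koehler, Ma and Moitra [2] sharpened the analysis of linear programming, showing that $O(\lambda^2\log k)$ words suffice, where $\lambda\le1/\Gamma$ is the value of the program. They also report that the standard pseudoinverse works well in practice, and that they have no theory for this. We know of no earlier lower bound that holds for all term weightings.

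We show that the objection is correct as far as $\Gamma$ is concerned. With suitable weights, least squares recovers the mixture coefficients to Euclidean error $\varepsilon$, with probability $1-\delta$, from $O(\Gamma^{-2}\varepsilon^{-2}\log(2/\delta))$ words (Theorem 3.2). Expressed in terms of $\Gamma$, the bound in [12] has an extra factor $k$ and the bound in [2] an extra factor $\log k$. Both are for the weaker $L_\infty$ error.

Our main result is that the objection fails for $\lambda$. We construct models on which every term weighting needs documents $k/\mathrm{polylog}\,k$ times longer than linear programming does (Theorem 3.8 and Corollary 3.9). The weights may depend on the true model, the linear classifier is arbitrary, and neither has to be bounded or well conditioned. Pooling $r$ weightings gains a factor of about $r$ and no more. To match the $k$ features produced by linear programming, one must therefore pool $k^2/\mathrm{polylog}\,k$ weighted LSI features. By Theorem 3.2, these bounds are optimal up to logarithmic factors.

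**Construction overview.** Topics come in pairs of twins. Each pair ranks the dictionary in its own order and follows Zipf's law in that order. On each word, the twins differ by an amount proportional to the square root of the word's frequency. Every word then carries the same amount of evidence about which twin produced it, and a bounded pseudoinverse collects this evidence.

For least squares, most of the noise comes from the words that are frequent in the given pair. A weighting can suppress those words for one pair. But a typical word is frequent in a few pairs and rare in most, and it receives only one weight. The main work is to show that cancellations between features cannot get around this.

Section 2 fixes the model and the class of classifiers. Section 3 proves the upper bound and then the lower bound. Section 4 lists what remains open.

*Remark 1.* The upper bound combines two classical ideas: the equivalence theorem of optimal design [7], and the averaging over signs which shows that the inclusion of $\ell_1$ in $\ell_2$ is 2-summing. In the lower bound, dividing coordinates by independent uniform variables makes an $L_1$ norm visible in a few large entries. This is the principle of precision sampling [1].

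## 2. GENERATIVE TEXT MODEL

We use the mixture model of [12]. There are $n$ words and $k$ topics. The topics are probability distributions on words, and they form the columns of an $n\times k$ matrix $W$ of rank $k$. A document with relevance vector $\mathbf p$ consists of $s$ independent words drawn from $W\mathbf p$. Its signature $\tilde{\mathbf d}$ is its vector of word counts divided by $s$. A document is *pure* if it uses a single topic.

A *pseudoinverse* is a matrix $V$ with $VW=I$. Put
$$\Gamma=\min_{y\ne0}\frac{\|Wy\|_1}{\|y\|_1},\qquad \lambda=\min_{VW=I}\ \max_{c,w}|V_{cw}| .$$
The second minimum is the linear program of [12], and $\lambda\le1/\Gamma$ by [8].

Suppose the entries of a pseudoinverse $V$ are at most $\beta$ in absolute value. As in [2], Hoeffding's inequality shows that the largest coordinate of $V\tilde{\mathbf d}$ names the topic of a pure document, with probability at least $1-\delta$, once
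$$s\ge 8\beta^2\ln(2k/\delta).\tag{1}$$

DEFINITION 1 (TERM WEIGHTING). *A term weighting is a positive diagonal $n\times n$ matrix $D$. The LSI features of a document are the $k$ entries of $W^TD\tilde{\mathbf d}$. The weighted least squares pseudoinverse is $V_D=(W^TDW)^{-1}W^TD$.*

This describes LSI with the exact topical subspace. After word $w$ is scaled by $\sqrt{D_{ww}}$, that subspace is the range of $D^{1/2}W$. The orthogonal projection of $D^{1/2}\tilde{\mathbf d}$ onto it is an invertible linear function of $W^TD\tilde{\mathbf d}$.

DEFINITION 2 (LINEAR CLASSIFIER). *Fix $r$ term weightings. A linear classifier gives each topic a score that is an affine function of the $rk$ LSI features. It outputs the topic with the highest score, breaking ties in a fixed order. Its accuracy is its probability of being correct on a pure document from a uniformly random topic.*

*A linear test accepts a document when one such affine function is positive. Its advantage on two topics is the absolute difference of its acceptance probabilities on pure documents from those topics.*

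The letters $C$ and $c$ in bounds denote positive absolute constants, which may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## 3. CONSTRUCTION AND ANALYSIS

We first show what term weights can achieve. For the lower bound, we prove an inequality about one random word and build a dictionary in which almost every word satisfies it. We then show that the inequality limits how many pairs of twins can be told apart.

### 3.1 Finding term weights

LEMMA 3.1. *Let $J$ be a nonempty set of topics, let $\rho=\min(1/\Gamma,\ \lambda\sqrt{|J|})$, and let $\zeta>0$. There is a term weighting $D$ such that every column of $V_D$, restricted to the rows in $J$, has Euclidean norm at most $(1+\zeta)\rho$.*

PROOF. For a positive probability vector $\mu$ on words, put $D=\mathrm{diag}(1/\mu_w)$, $G=W^TDW$ and $F(\mu)=\sum_{j\in J}(G^{-1})_{jj}$. By Cauchy–Schwarz, $y^TGy\ge\|Wy\|_1^2$.

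Suppose that $\langle y,z\rangle\le\beta\|Wy\|_1$ for all $y$. Taking $y=G^{-1}z$ gives $z^TG^{-1}z\le\beta^2$. For a coordinate vector $z$ we may take $\beta=\lambda$. For a sign vector $z$ we may take $\beta=1/\Gamma$, and averaging over all sign vectors gives $\operatorname{tr}G^{-1}\le\Gamma^{-2}$. Hence $0\le F\le\rho^2$.

Differentiation shows that $\partial F/\partial\mu_w$ is the squared norm of column $w$ of $V_D$ restricted to $J$. Also $\sum_w\mu_w\,\partial F/\partial\mu_w=F$. For $\alpha>0$, the function $F+\alpha\sum_w\ln\mu_w$ attains its maximum inside the simplex. There $\partial F/\partial\mu_w+\alpha/\mu_w$ is the same for all $w$, and averaging with weights $\mu_w$ shows that it equals $F+\alpha n$. Take $\alpha$ small. $\square$

THEOREM 3.2 (WEIGHTED LEAST SQUARES). *The following hold for every model $W$ and all $\varepsilon,\delta,\zeta\in(0,1)$.*

*(i) There is a term weighting $D$ for which the entries of $V_D$ are at most $(1+\zeta)/\Gamma$ in absolute value. For the same $D$ and every $\mathbf p$, we have $\|V_D\tilde{\mathbf d}-\mathbf p\|_2\le\varepsilon$ with probability at least $1-\delta$ once $s\ge C\Gamma^{-2}\varepsilon^{-2}\ln(2/\delta)$.*

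*(ii) For $1\le r\le k$, there are $r$ term weightings and a linear classifier with accuracy at least $1-\delta$ once $s\ge C\lambda^2(k/r)\ln(2r/\delta)$.*

PROOF. Take $D$ from Lemma 3.1. Restricted to $J$, the vector $V_D\tilde{\mathbf d}$ is an average of $s$ independent vectors with mean $\mathbf p_J$ and norm at most $2\rho$. Its expected distance from $\mathbf p_J$ is at most $2\rho/\sqrt s$. Changing one word changes this distance by at most $4\rho/s$. By the bounded differences inequality, the distance is at most $C\rho\sqrt{\ln(2/\delta)/s}$ with probability at least $1-\delta$.

For (i), let $J$ contain all topics. For (ii), split the topics into $r$ groups of size at most $2k/r$, and score each group with its own weighting. By a union bound, every score is within $1/3$ of the corresponding entry of $\mathbf p$ with probability at least $1-\delta$. $\square$

*Remark 2.* The linear program does not give the Euclidean bound in (i). Take one private word for each topic and one word for each $x\in\{\pm1\}^k$. Let topic $j$ put mass $1/2$ on its private word and mass $(1+x_j)/2^{k+1}$ on $x$. Then $\Gamma\ge1/2$ and $\lambda=1$, and every optimal $V$ has $V_{jw}=1$ on the support of topic $j$. Under any other topic, that support has probability $1/4$ and row $j$ has mean zero. So $\mathbf E\|V\tilde{\mathbf d}-\mathbf p\|_2^2\ge(k-1)/(4s)$ on pure documents, while weighted least squares achieves $O(1/s)$.

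### 3.2 Analyzing a random word

From now on $K$ is a sufficiently large power of two, $k=2K$, and $H=\sum_{u=1}^K1/u$. A *type* is a list of ranks $u_1,\dots,u_K\in\{1,\dots,K\}$ and signs $x_1,\dots,x_K\in\{\pm1\}$. We write
$$a_i=K/u_i,\qquad b_i=x_i\sqrt{a_i}.$$
Thus $1\le a_i\le K$, and $\mathbf E\,a_i=H$ for a uniformly random type.

DEFINITION 3 (SYSTEM). *A $q$-system is a list of $q$ affine maps $\Phi_1,\dots,\Phi_q:\mathbb R^{2K}\to\mathbb R^K$. Its span at a type is the linear span of $\Phi_1(a,b),\dots,\Phi_q(a,b)$.*

In our application, the maps will hold the coefficients of the linear tests. The weights of a word will select a vector in the span. A bound on the whole span therefore covers all weightings at once.

We use three standard facts.

**(F1)** Any $m$ real polynomials of degree at most $d$ in $q$ variables realize at most $(Cdm)^q$ sign patterns in $\{-,0,+\}^m$ [14, 10].

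**(F2)** Let $\xi$ be a uniformly random sign vector. If $\|Z\|\le1$ and $\|Z\|_F^2\le L$, then $|\xi^TZ\xi-\operatorname{tr}Z|\le L/4$ with probability at least $1-2e^{-cL}$. This is a case of the Hanson–Wright inequality [11].

**(F3)** Let $X_1,X_2,\dots\in[0,1]$ be a finite adapted sequence, and let $\bar X_i$ be the conditional mean of $X_i$ given the past. Each of the inequalities
$$\textstyle\sum X_i\le2\sum\bar X_i+L,\qquad \sum\bar X_i\le2\sum X_i+2L$$
fails with probability at most $e^{-L}$. Indeed, the exponentials of the partial sums of $X_i-2\bar X_i$, and of $\bar X_i/2-X_i$, are supermartingales.

A system may be arbitrarily ill conditioned, so we cannot discretize its coefficients directly. We discretize bounded functions of them instead. For a matrix $T$ with singular values $\sigma_j$, define
$$P_T=TT^T(I+TT^T)^{-1},\qquad Q_T=T^TT(I+T^TT)^{-1},$$
$$B_T=(I-P_T)T=T(I-Q_T),\qquad \operatorname{df}(T)=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.$$
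Then $\operatorname{tr}P_T=\operatorname{tr}Q_T=\operatorname{df}(T)$. Each of $P_T,Q_T,B_T$ has spectral norm at most 1 and squared Frobenius norm at most $\operatorname{df}(T)$. At most $2\operatorname{df}(T)$ singular values of $T$ exceed 1, and the squares of the others sum to at most $2\operatorname{df}(T)$.

LEMMA 3.3. *Let $T(t)$ be a matrix with at most $K+1$ rows and columns that depends linearly on $t\in\mathbb R^q$. Every $X\subseteq\mathbb R^q$ contains a net of at most $K^{Cq}$ points with the following property. For each $t\in X$ there is a net point $t'$ such that each of $P_T,Q_T,B_T$ changes by at most $K^{-3}$ in spectral norm when $t$ is replaced by $t'$.*

PROOF. Each entry of the three matrices lies in $[-1,1]$. It is a ratio of polynomials in $t$ of degree $O(K)$, with positive denominator. Compare every entry with every multiple of $K^{-3}/(K+1)$ in $[-1,1]$. The outcomes are determined by the signs of $O(K^6)$ polynomials, so by (F1) there are at most $K^{Cq}$ patterns of outcomes. Choose one point of $X$ for each pattern that occurs in $X$. $\square$

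The next lemma is the core of the lower bound. For an unrestricted vector $y$, its inequality would need the factor $\sqrt K$, as $y_i=x_i/\sqrt{a_i}$ shows.

LEMMA 3.4 (ONE WORD). *Fix a $q$-system and a number $L\ge Cq\ln K$. With probability at least $1-e^{-cL}$ over a uniformly random type, every $y$ in the span satisfies*
$$\Big|\sum_iy_ib_i\Big|\le CH^2\sqrt L\,\Big(\sum_ia_iy_i^2\Big)^{1/2}.$$

PROOF. Vectors in the span have the form $y=M(t)b+m(t,a)$ with $t\in\mathbb R^q$. Both terms are linear in $t$, and the $K\times K$ matrix $M(t)$ does not depend on the type. Put
$$S=\mathrm{diag}(\sqrt{a_i}),\qquad A=SM(t)S,\qquad T=[\,A,\ Sm(t,a)\,],\qquad \hat x=(x,1).$$
Let $v=Sy=T\hat x$. We must show that $|\langle v,x\rangle|\le CH^2\sqrt L\,\|v\|_2$.

Let $X=\{t:\operatorname{df}(T)\le L\}$. This set depends on $a$ but not on $x$. Let $B_0=(I-P_T)A$, which consists of the first $K$ columns of $B_T$.

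*Step 1: the signs.* Fix $a$, and consider the three quadratic forms
$$x^TP_Tx,\qquad \hat x^TQ_T\hat x,\qquad x^TB_T\hat x .$$
Their means are $\operatorname{df}(T)$, $\operatorname{df}(T)$ and $\operatorname{tr}B_0$. Multiplying $\hat x$ by an independent random sign leaves the forms unchanged and makes $\hat x$ uniform, so (F2) applies.

Apply it at every point of a net of $X$. Passing from a net point to a nearby $t$ changes each form and each mean by at most $(K+1)K^{-3}$. So, except with probability $6K^{Cq}e^{-cL}$, all three forms are within $L/2$ of their means for all $t\in X$.

Now $v=P_Tv+B_T\hat x$, and $\|P_Tx\|_2^2\le x^TP_Tx$, and $\|v\|_2^2\ge\hat x^TQ_T\hat x$. Therefore, for all $t\in X$,
$$|\langle v,x\rangle|\le\sqrt{2L}\,\|v\|_2+L+|\operatorname{tr}B_0|,\qquad \|v\|_2^2\ge\operatorname{df}(T)-L/2.\tag{2}$$

In Steps 2–4 we show that, except with probability $4K^{Cq}e^{-L}$ over $a$,
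$$|\operatorname{tr}B_0|\le CH^2L\quad\text{for all }t\in X.\tag{3}$$
We write $Z\equiv Z'$ when $Z-Z'$ has rank at most $CL$.

*Step 2: a net that does not depend on $a$.* We obtain $A$ from $T$, and $M(t)$ from $A$, by multiplying by contractions. Hence $\operatorname{df}(M(t))\le\operatorname{df}(A)\le\operatorname{df}(T)$. So $X$ lies in the fixed set $X_0=\{t:\operatorname{df}(M(t))\le L\}$.

Take a net of $X_0$ for the family $M(t)$. Let $t\in X_0$ have net point $t'$, and write $M=M(t)$ and $M'=M(t')$. Since $B_M(I-Q_M)=(I-P_M)B_M$, we have
$$(I-P_M)(M-M')(I-Q_{M'})=B_M(Q_M-Q_{M'})+(I-P_M)(B_M-B_{M'}).$$
The right side has norm at most $2K^{-3}$.

Let $\Pi$ and $\Pi'$ be the spectral projections of $P_M$ and $Q_{M'}$ for eigenvalues at most $1/2$. Both have corank at most $2L$. The matrix $E=\Pi(M-M')\Pi'$ therefore satisfies $E\equiv M-M'$ and $\|E\|\le8K^{-3}$.

Let $N$ be $M'$ with its singular values above 1 replaced by zero. It depends only on the net point, and
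$$M\equiv N+E,\qquad \|N\|\le1,\qquad \|N\|_F^2\le2L.\tag{4}$$
Since $\|S\|^2\le K$, both $\|SES\|_F$ and $|\operatorname{tr}SES|$ are at most 1.

*Step 3: the ranks.* Fix a net point, and hence $N$. We apply (F3) four times, revealing $a_1,a_2,\dots$ in order.

First consider the off-diagonal part of $SNS$. For $i<j$ put $\omega_{ij}=N_{ij}^2+N_{ji}^2$, and define
$$Y_i=\frac{a_i}H\sum_{j>i}\omega_{ij},\qquad Y'_j=\frac{a_j}{H^2}\sum_{i<j:\ Y_i<1}\omega_{ij}a_i .$$
The means of the $Y_i$ sum to at most $2L$, so (F3) gives $\sum\min(Y_i,1)\le5L$. The conditional means of the $Y'_j$ sum to $\sum_{Y_i<1}Y_i\le5L$, so (F3) gives $\sum\min(Y'_j,1)\le11L$.

At most $16L$ indices have $Y_i\ge1$ or $Y'_i\ge1$. Set their rows and columns to zero in the off-diagonal part of $SNS$, and call the result $U$. Then
$$SNS\equiv\Delta+U,\qquad \operatorname{tr}U=0,\qquad\|U\|_F^2\le11H^2L,\tag{5}$$
where $\Delta=\mathrm{diag}(N_{ii}a_i)$.

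Next consider the diagonal. Let $\nu=\sum_i|N_{ii}|$ and $J=\{i:|\Delta_{ii}|\ge H\}$. This is where Zipf's law is used: since $|N_{ii}|\le1$,
$$\Pr[i\in J]=\Pr\big[u_i\le K|N_{ii}|/H\big]\ge|N_{ii}|/H-1/K.$$
So (F3) gives $\nu/H-1\le2|J|+2L$. The mean of $|\Delta_{ii}|/H$ is $|N_{ii}|$, so (F3) also gives $\sum_i\min(|\Delta_{ii}|/H,1)\le2\nu+L$. Together these imply
$$\sum_{i\notin J}|\Delta_{ii}|\le CH^2(|J|+L).\tag{6}$$

Except with probability $4K^{Cq}e^{-L}$, both (5) and (6) hold at all net points.

*Step 4: the trace.* Let $t\in X$. By (4) and (5), $A\equiv\Delta+U+SES$. Since $\operatorname{df}(A)\le L$, we also have $A\equiv A'$ for some $A'$ with $\|A'\|_F^2\le2L$. So $\Delta$ is within Frobenius distance $CH\sqrt L$ of a matrix of rank at most $CL$. By the Eckart–Young theorem,
$$\sum_i\min(\Delta_{ii}^2,H^2)\le CH^2L .$$
In particular $|J|\le CL$. Let $\Delta'$ be $\Delta$ with its entries in $J$ set to zero, and put $Z=\Delta'+U+SES$. Using the last display and (6), we get
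$$A\equiv Z,\qquad\|Z\|_F\le CH\sqrt L,\qquad|\operatorname{tr}Z|\le CH^2L.$$

Now write
$$\operatorname{tr}B_0=\operatorname{tr}Z-\operatorname{tr}(P_TZ)+\operatorname{tr}\big((I-P_T)(A-Z)\big).$$
The second term is at most $\|P_T\|_F\|Z\|_F\le CHL$ in absolute value. The matrix in the third term has rank at most $CL$. It equals $B_0-(I-P_T)Z$, so its Frobenius norm is at most $CH\sqrt L$. Its trace is therefore also at most $CHL$ in absolute value. This proves (3).

*Step 5: rescaling.* Since $L\ge Cq\ln K$, both (2) and (3) hold with probability at least $1-e^{-cL}$. The inequality we want is homogeneous in $t$.

If $T(t)$ has rank greater than $L$, rescale $t$ so that $\operatorname{df}(T)=L$. Then $\|v\|_2^2\ge L/2$, and (2) and (3) give the claim. If the rank is at most $L$, every multiple of $t$ lies in $X$. Letting the multiple tend to infinity in (2) and (3) gives $|\langle v,x\rangle|\le\sqrt{2L}\,\|v\|_2$. $\square$

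### 3.3 Building the mixture model

Call a type *regular* for a $q$-system if, for every $y$ in the span and every $J\subseteq\{1,\dots,K\}$,
$$\Big(\sum_{i\notin J}y_ib_i\Big)^2\le C_0H^5(q+|J|)\sum_{i\notin J}a_iy_i^2 .\tag{7}$$
Here $C_0\ge1$ is a sufficiently large absolute constant.

LEMMA 3.5 (DICTIONARY). *There is a list of $n$ types, with $K^8\le n\le CK^8$, that has the following properties.*

*(i) For a uniformly random member of the list, the $K$ pairs $(u_i,x_i)$ are uniform and pairwise independent.*

*(ii) For every $q$ and every $q$-system, at most $n/K$ members are not regular.*

PROOF. If $q\ge K$, every type is regular by Cauchy–Schwarz. So assume $q<K$.

Fix a system and a set $J$, and set the output coordinates in $J$ to zero. Lemma 3.4 with $L=C(q+|J|)\ln K$ shows that a uniformly random type violates (7) for this $J$ with probability at most $K^{-2|J|-3}$. Summing over $J$, it fails to be regular with probability at most $2K^{-3}$.

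Next we bound the VC dimension of the sets of regular types as the system varies, following the method of [5]. For a fixed type and a fixed $J$, condition (7) says that a symmetric $q\times q$ matrix is positive semidefinite. The entries of this matrix are quadratic in the $O(K^3)$ coefficients of the system. Using principal minors, regularity of the type is determined by the signs of at most $4^K$ polynomials of degree at most $2K$. By (F1), shattering $m$ types requires $2^m\le(CKm4^K)^{O(K^3)}$. Hence the VC dimension is $O(K^4)$.

For a class of VC dimension $d$, an independent sample of size $C(d+\ln(1/\delta))/\gamma^2$ estimates all probabilities to within $\gamma$, except with probability $\delta$ [13]. Take $\gamma=1/(2K)$ and $\delta=K^{-4}$. For each $q$, a uniform sample of $CK^6$ types then has an irregular fraction of at most $1/K$ for every $q$-system, except with probability $K^{-4}$.

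To obtain (i), identify $\{1,\dots,K\}\times\{\pm1\}$ with the field of order $2K$, and fix distinct field elements $\xi_1,\dots,\xi_K$. Let the list consist of the translates of the sample by all $4K^2$ vectors $(\alpha+\beta\xi_i)_{i\le K}$, where $\alpha$ and $\beta$ range over the field. This gives (i). Each translate is itself a uniform sample. A union bound over the translates and over $q$ gives (ii) with positive probability. $\square$

The members of this list are our words. From here on, $\mathbf E$ without a subscript is the uniform average over them.

DEFINITION 4 (TWIN MODEL). *For $0<\eta\le1/2$, the twin model has the $k=2K$ topics $(i,+)$ and $(i,-)$, $1\le i\le K$, given by*
$$W_{w,(i,\pm)}=\frac{a_i(w)\pm\eta\,b_i(w)}{nH}.$$

These are probability distributions, because $|b_i|\le a_i$, $\mathbf E\,a_i=H$ and $\mathbf E\,b_i=0$. The rank $u_i$ splits the dictionary into $K$ classes of equal size. Under both twins, class $u$ has probability $1/(uH)$, which is Zipf's law.

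LEMMA 3.6. *The twin model has rank $k$, and $H/(4\eta)\le\lambda\le H/\eta$.*

PROOF. Let $g_i=1$ if $u_i\le K/2$, and $g_i=-1$ otherwise. Put $\alpha=\mathbf E\sqrt{a_i}\in[1,2]$ and $\beta=\mathbf E[g_ia_i]/H\ge1-2/H\ge1/2$.

By Lemma 3.5(i), both $g_i$ and $x_i$ have mean zero under $(j,\pm)$ for $j\ne i$. Under $(i,\pm)$ their means are $\beta$ and $\pm\eta\alpha/H$. Hence the rows
$$V_{(i,\pm)}=\frac12\Big(\frac{g_i}\beta\pm\frac{Hx_i}{\eta\alpha}\Big)$$
form a pseudoinverse, with entries at most $H/\eta$ in absolute value.

Conversely, row $(i,+)$ of any pseudoinverse has inner product 1 with the difference of the two twins. That difference has $L_1$ norm $2\eta\alpha/H\le4\eta/H$. $\square$

### 3.4 Binary classification

Large variance alone does not make a test fail, since the variance may come from words that almost never occur. The next lemma extracts a truncated statistic with a good signal-to-noise ratio from any successful test.

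We write $\bar y=y\,\mathbf 1[|y|\le1]$. We use Esseen's concentration inequality [4]: if $y_1,y_2,\dots$ are independent and identically distributed, then $y_1+\dots+y_s$ lies in any given interval of length 1 with probability at most $C/\sqrt{s\chi}$, where $\chi$ is the mean of $\min((y_1-y_2)^2,1)$.

LEMMA 3.7. *Let $0<\varepsilon\le1$, let $R=C_1/\varepsilon^2$ for a large absolute constant $C_1$, and let $\eta\le c\varepsilon^3$. Let $f$ be a real function on words. Suppose that a test of the form $f(w_1)+\dots+f(w_s)>\theta$ has advantage at least $\varepsilon$ on the twins $(i,\pm)$. Then some affine function $y$ of $f$ satisfies*
$$\mathbf E[a_i\min(y^2,1)]=\frac{HR}s,\qquad \mathbf E[b_i\bar y]\ge\frac{c\,\varepsilon H}{\eta s}.$$

PROOF. Write $\mathbf E_+$ and $\mathbf E_-$ for expectation under the twins. Write $\mathbf E_0$ for expectation under their average, which is the distribution $a_i/(nH)$. On every word, each twin is within a factor $1\pm\eta$ of this average.

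Let $\kappa$ be a median of $f$ under the average, and let $\pi=\mathbf E_0\mathbf 1[f\ne\kappa]$. The laws of $f$ under the two twins are within $2\eta\pi$ in total variation. Hence $\varepsilon\le2\eta\pi s$, and so $\pi>R/s$ by the bound on $\eta$.

Put $y=(f-\kappa)/\tau$. As $\tau$ decreases from infinity to zero, $\mathbf E_0\min(y^2,1)$ rises continuously from 0 to $\pi$. Choose $\tau$ to make it equal $R/s$. This is the first assertion.

Zero is a median of $y$ under the average. So for two independent words from either twin, $\chi\ge(1-\eta)^2R/(2s)$. By Esseen's inequality, the sum of $y$ over a document falls in any given unit interval with probability at most $C/\sqrt R\le\varepsilon/4$.

The test is a step function of this sum. Smooth the step on a unit interval, obtaining a function $\varphi:\mathbb R\to[0,1]$ with $|\varphi'|,|\varphi''|\le C$. The means of $\varphi$ of the sum under the two twins still differ by at least $\varepsilon/2$.

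Now change the distribution of the words from one twin to the other, one position at a time. At some position we obtain a function $\psi$, which is an average of translates of $\varphi$, with
$$\frac{\varepsilon}{2s}\le|\mathbf E_+\psi(y)-\mathbf E_-\psi(y)|=\frac{2\eta}H\,\big|\mathbf E[b_i\psi(y)]\big|.$$
We have $|\psi(y)-\psi(0)-\psi'(0)\bar y|\le C\min(y^2,1)$. Since $\mathbf E\,b_i=0$ and $|b_i|\le a_i$, it follows that
$$\frac\varepsilon{2s}\le\frac{C\eta}H\,\big|\mathbf E[b_i\bar y]\big|+\frac{C\eta R}s.$$
The last term is at most $\varepsilon/(4s)$. Replacing $y$ by $-y$ if necessary gives the second assertion. $\square$

### 3.5 Combining the parts

THEOREM 3.8 (LIMIT OF TERM WEIGHTING). *Let $0<\varepsilon\le1$, and take the twin model with $\eta\le c\varepsilon^3H^{-5/2}$. Fix any $r$ term weightings and any document length $s$. The number of pairs of twins on which some linear test has advantage at least $\varepsilon$ is at most*
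$$C\varepsilon^{-4}H^4\eta^2\,rs .$$

PROOF. Let $\mathcal I$ be the set of these pairs, and let $D_1,\dots,D_r$ be the weightings. The test for $i\in\mathcal I$ thresholds the sum, over the words of the document, of a function
$$f_i(w)=\sum_{j=1}^r(D_j)_{ww}\,(W\theta_{ij})_w,\qquad\theta_{ij}\in\mathbb R^k .$$
By Definition 4, each $(W\theta_{ij})_w$ is a linear form in $(a(w),b(w))$.

Let $y_i$ be given by Lemma 3.7 for $i\in\mathcal I$, and let $y_i=0$ otherwise. Then there is a single $q$-system, with $q=r+1$, whose span at every word $w$ contains the vector $y(w)$. It has one map for each weighting, and one constant map for the shifts in Lemma 3.7.

Put $h(w)=\sum_ia_i\min(y_i^2,1)$, so that $\mathbf E\,h=|\mathcal I|HR/s$. At each word, the set $J=\{i:|y_i|>1\}$ has at most $h$ elements, because $a_i\ge1$. At a regular word, (7) therefore gives
$$\sum_ib_i\bar y_i\le CH^{5/2}\sqrt{(q+h)h}\le CH^{5/2}\big(\sqrt{qh}+h\big).$$
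At any word the left side is at most $\sqrt{Kh}$. By Cauchy–Schwarz and Lemma 3.5(ii), the irregular words contribute at most $\sqrt{\mathbf E\,h}$ to its average.

Averaging over words and using Lemma 3.7, we obtain
$$\frac{c\,\varepsilon H|\mathcal I|}{\eta s}\le CH^{5/2}\left(\sqrt{\frac{q|\mathcal I|HR}s}+\frac{|\mathcal I|HR}s\right).$$
By the assumption on $\eta$, the second term on the right contributes at most half of the left side. Rearranging gives $|\mathcal I|\le CH^4\eta^2sqR/\varepsilon^2$, which is the claimed bound. $\square$

COROLLARY 3.9 (SEPARATION). *In the twin model, the following hold.*

*(i) Let $0<\varepsilon\le1/2$ and $\eta\le c\varepsilon^3H^{-5/2}$. A linear classifier on $r$ term weightings with accuracy at least $1/2+\varepsilon$ needs*
$$rs\ \ge\ \frac{c\,\varepsilon^5K}{\eta^2H^4}\ \ge\ \frac{c\,\varepsilon^5\lambda^2k}{\log^6k}.$$

*(ii) Let $\eta=H^{-3}$. Every optimal solution of the linear program has accuracy at least $1-1/k$ with $s=O(\log^9k)$. Every linear classifier on $r$ term weightings with $rs\le k$ has accuracy at most $1/2+o(1)$ as $k\to\infty$.*

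*(iii) Let $\eta\le cH^{-5/2}$. For every term weighting $D$, some entry of $V_D$ has absolute value at least $c\lambda\sqrt k/\log^{7/2}k$.*

PROOF. (i) To label a document of $(i,\pm)$ correctly, the classifier must prefer the correct twin to the other one. This comparison is a linear test or the complement of one. So its success probabilities on the two twins sum to at most 1 plus the advantage of that test.

The accuracy is thus at most $1/2+\varepsilon/2+|\mathcal I|/(2K)$, with $\mathcal I$ as in the proof of Theorem 3.8. This forces $|\mathcal I|\ge\varepsilon K$. Now apply Theorem 3.8 and Lemma 3.6.

(ii) Here $\lambda\le H^4$, so the first claim follows from (1). For fixed $\varepsilon$ and large $K$, part (i) applies. It shows that accuracy $1/2+\varepsilon$ requires $rs\ge c\varepsilon^5KH^2>k$.

(iii) Choosing the largest coordinate of $V_D\tilde{\mathbf d}$ is a linear classifier. Compare (1) for $\delta=1/4$ with part (i) for $\varepsilon=1/4$ and $r=1$. $\square$

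For fixed $\varepsilon<1/2$, part (i) matches Theorem 3.2(ii) up to logarithmic factors for every $r\le k$. Part (iii) matches Lemma 3.1 in the same sense.

*Remark 3.* Some restriction on the classifier is unavoidable. Choose weights that make the numbers $D_{ww}W_{w,(1,+)}$ linearly independent over the rationals. A single feature, read with unlimited precision, then determines all the word counts.

### 3.6 Repeated words

Practical systems also transform the counts within a document. For example, [12] ignores repeated occurrences of a word. Such transformations do not affect Corollary 3.9(ii). Every word has probability at most $2K/n\le2K^{-7}$, so a document of at most $k$ words contains a repetition with probability $O(K^{-5})$. On all other documents, applying a function that vanishes at zero to each count only rescales the signature.

## 4. CONCLUSION AND FURTHER DIRECTIONS

The guarantee in terms of $\Gamma$ does not distinguish linear programming from least squares, since term weights achieve it too. The two methods are nevertheless far apart on suitable Zipf-like topics. For linear classifiers, the worst-case cost of term-weighted LSI is $\lambda^2k$ words up to logarithmic factors, compared with $O(\lambda^2\log k)$ words for linear programming.

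The separation is asymptotic, and we make no claim about its size on real collections. We have not optimized the logarithms or the size of the dictionary. Our models have $\lambda$ at least polylogarithmic in $k$, and it would be interesting to prove the same bound with $\lambda$ constant.

Our results concern the projection step with known topics, and leave aside the cost of learning the topical subspace. They also do not cover weights that depend on the document, or nonlinear classifiers that see the features with limited precision. We do not know whether either of these can close the gap.

## 5. REFERENCES

[1] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *Proc. FOCS*, 2011.

[2] S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra. Provable algorithms for inference in topic models. In *Proc. ICML*, 2016.

[3] A. Dasgupta, J. Hopcroft, and F. McSherry. Spectral analysis of random graphs with skewed degree distributions. In *Proc. FOCS*, 2004.

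[4] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

[5] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[6] Z. T. Ke and M. Wang. Using SVD for topic modeling. *J. Amer. Statist. Assoc.*, 119, 2024.

[7] J. Kiefer. General equivalence theory for optimum designs (approximate theory). *Ann. Statist.*, 2, 1974.

[8] J. Kleinberg and M. Sandler. Using mixture models for collaborative filtering. In *Proc. STOC*, 2004.

[9] M. Mihail and C. Papadimitriou. On the eigenvalue power law. In *Proc. RANDOM*, 2002.

[10] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 40, 1993.

[11] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

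[12] M. Sandler. On the use of linear programming for unsupervised text classification. In *Proc. KDD*, 2005.

[13] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Ann. Probab.*, 22, 1994.

[14] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.
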